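\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Impossibility Theorem for Softmax Aggregation\\ in Large Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karpowicz models inference in a language model as an auction among its
components. He shows that truthfulness, conservation, participation and
optimality cannot all hold exactly when knowledge is contested. We determine by
how much they must fail for softmax aggregation, under the best possible
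accounting rule.

Suppose $n$ components supply logits in $[0,B]$, and participation is relaxed so
that a component may lose up to $\Lambda$. Put $N=3+\min\{n,\Lambda^2\}$. Every
mechanism violates truthfulness, conservation per component, or optimality by at
least $c\exp(-\pi\sqrt{(\log N)/B})$, where $c>0$ depends only on $B$. For each
fixed vocabulary, explicit mechanisms attain this bound up to a power of
$\log N$, so the constant $\pi$ is exact. With exact participation the violation
is bounded below independently of the number of components and of the
vocabulary. Without participation it tends to zero, more slowly than any power
of $n$. We also prove a stable form of the general impossibility theorem, and
show that under a softmax it applies even to components that write to disjoint
tokens.
\end{abstract}

\section{Introduction}

A transformer predicts a token by adding the logits of many components and
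applying a softmax. Karpowicz \cite{K} treats such components as bidders and asks
for four properties. They should report truthfully, their information
contributions should sum to zero, none should lose by taking part, and the
response should be optimal. His Impossibility Theorem says that the four are
incompatible when knowledge is \emph{contested}, meaning that a certain $n$-fold
mixed difference is nonzero.

That theorem excludes exact solutions only. It leaves room for a mechanism whose
errors are exponentially small in the number of components. Its proof makes no
use of participation. Its version for transformers concerns one stipulated
accounting rule, and does not exclude the others. This paper addresses all three
points.

\subsubsection*{Terminology Note}

Following \cite{K}, \emph{hallucination control} means meeting the four
properties. Our results are about aggregation, and make no assertion about the
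factual accuracy of any answer.

\subsection{An Example}

Take two tokens and two heads. The first head can add a logit in $[0,4]$ to the
first token only, and the second head can do so to the second token only. The
heads share no output coordinate, but the softmax couples them. The mixed
difference of Definition~\ref{def:contest}, over the four extreme profiles, is
$-4(\log\cosh2-\tanh2)$. By Theorem~\ref{thm:stable}, every truthful account is
out of balance by more than $0.36$ at one of these profiles.

With many heads one may hope to do much better, since the other reports almost
determine the output. Our main result says how far that hope is justified.

\subsection{The Main Result}

\begin{theorem*}[Sharp Impossibility Theorem, stated informally]
Let $n$ components supply logits in $[0,B]$ over a fixed vocabulary, and let each
be allowed to lose at most $\Lambda\in[0,\infty]$. Over all aggregation and
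accounting rules, the least possible worst-case violation of truthfulness,
conservation per component and optimality is
\[
\exp\Bigl(-\pi\sqrt{\tfrac{\log N}{B}}+O(\log\log N)\Bigr),
\qquad N=3+\min\{n,\Lambda^2\}.
\]
The whole violation can be placed on conservation, or on truthfulness.
\end{theorem*}

The formal statement is Theorem~\ref{thm:main}. For $\Lambda=0$ it gives a
violation of constant size. For $\Lambda=\infty$ it shows that the best exactly
truthful account for the softmax has total imbalance
$n\exp(-(\pi+o(1))\sqrt{(\log n)/B})$, which grows almost linearly in $n$.

\subsection{Paper Organization}

Sections~\ref{sec:related} and~\ref{sec:contrib} review earlier work and list our
contributions. Section~\ref{sec:frame} defines the model.
Section~\ref{sec:imp} proves the results for a fixed number of components, and
Section~\ref{sec:sharp} proves the sharp bounds. Sections~\ref{sec:disc}
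and~\ref{sec:sum} discuss and summarize them.

\section{Related Work}\label{sec:related}

\subsection{Theoretical Perspectives on Inevitability}

Hallucination has been derived from calibration \cite{KV} and from
computability \cite{XJK}. We work in the aggregation framework of \cite{K}, from
which we take the four properties and the notion of contestation.

\subsection{Budget Balance}

On rich domains, truthful and optimal mechanisms are Groves mechanisms
\cite{GL,Hol}. The mixed-derivative and mixed-difference tests for their balance
are classical \cite{LM,Wal}. Nath and Sandholm \cite{NS} bound the welfare loss of
exactly truthful and balanced mechanisms. Their bound is tight for deterministic
neutral mechanisms, and they have partial results for randomized ones.

The closest quantitative work is by Guo \cite{Guo}, on the public project
problem. Building on a resampling heuristic of Naroditskiy et al.\ \cite{Nar}, he
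replaces each agent's report by a resampled one and repeatedly corrects the
error. He analyzes about $\frac12\log_2n$ rounds through the empirical
characteristic function, and obtains relative welfare loss $O(1/\log\log n)$
without a participation constraint. His outcome rule is a hard threshold, so the
rates are not directly comparable. \emph{Our upper bound uses his iteration and
its Fourier description.} We add an analysis valid for up to $n$ rounds and any
number of outcomes, a bound on individual losses, and the sublevel estimate that
produces the constant $\pi$.

\subsection{Truthful Softmax Aggregation}

Huang and Kannan \cite{HK} showed that the softmax of summed valuations maximizes
an entropy-regularized welfare, and gave truthful, individually rational payments
for it. We use their model and start from their payments. Related mechanisms for
language models appear in \cite{Due,SCS}. We know of no earlier determination of
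how well payments for the softmax can be balanced.

\section{Main Contributions}\label{sec:contrib}

\noindent\textbf{Stability.} Theorem~\ref{thm:stable} turns the private-knowledge
theorem of \cite{K} into an inequality between approximate versions of the
properties.

\smallskip\noindent\textbf{No contestation hypothesis.}
Theorem~\ref{thm:wiring} shows that under a softmax the impossibility holds for
every assignment of tokens to components and every accounting rule.

\smallskip\noindent\textbf{The sharp trade-off.} Theorem~\ref{thm:main} gives the
size of the unavoidable violation in terms of both $n$ and $\Lambda$. Its lower
bound lets all four properties fail at once and assumes no regularity of the
mechanism.

\section{Theoretical Framework}\label{sec:frame}

\subsection{Auction-Theoretic Model of Inference}

There are $n\ge2$ components and a response space $\mathcal R$. Component $i$ has
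a type $\theta_i\in\Theta_i$ and a bounded valuation $v_i(r,\theta_i)$. A response
$r$ has cost $v_0(r)\ge0$. Write
\[
W(r,\theta)=\sum_{i=1}^nv_i(r,\theta_i)-v_0(r),\qquad
G(\theta)=\sup_{r\in\mathcal R}W(r,\theta).
\]
A \emph{mechanism} assigns to every profile $\theta$ a response $g(\theta)$ and an
\emph{account} $p(\theta)\in\R^n$. The utility of an honest component is
$u_i(\theta)=v_i(g(\theta),\theta_i)-p_i(\theta)$.

\begin{definition}[Softmax Model]
Fix $B>0$ and a vocabulary of $m\ge2$ tokens. Responses are probability vectors
$r\in\R^m$, and types are logit vectors $\theta_i\in[0,B]^m$. The valuation is
$v_i(r,\theta_i)=\ip{\theta_i}{r}$, and $v_0(r)$ is the Kullback--Leibler
divergence of $r$ from the uniform distribution.
\end{definition}

Put $S=\sum_i\theta_i$ and $\Phi(s)=\log(\frac1m\sum_ye^{s_y})$, so that
$\sigma=\nabla\Phi$ is the softmax. Expanding the divergences gives
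\begin{equation}\label{eq:gibbs}
W(r,\theta)=\Phi(S)-\KL(r\,\|\,\sigma(S)).
\end{equation}
Thus $G(\theta)=\Phi(S)$, and the optimal response is the transformer's output
$\sigma(S)$.

\subsection{Approximate Properties of Hallucination-Free Mechanisms}

Each inequality below is required at every profile, for every component and
every alternative report.

\begin{property}[$\varepsilon$-Truthfulness]
$u_i(\theta)\ge v_i(g(\theta_i',\theta_{-i}),\theta_i)-p_i(\theta_i',\theta_{-i})-\varepsilon$.
\end{property}
\begin{property}[$\delta$-Conservation]
$\bigl|\frac1n\sum_ip_i(\theta)\bigr|\le\delta$.
\end{property}
\begin{property}[$\Lambda$-Participation]
$u_i(\theta)\ge-\Lambda$.
\end{property}
\begin{property}[$\eta$-Optimality]
$W(g(\theta),\theta)\ge G(\theta)-\eta$.
\end{property}

The properties of \cite{K}, with every component relevant, are the case
$\varepsilon=\delta=\Lambda=\eta=0$. The value $\Lambda=\infty$ removes
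participation. A mechanism has \emph{defect at most $\rho$} if Properties 1, 2
and 4 hold with $\varepsilon=\delta=\eta=\rho$. In the softmax model, Property 4
reads $\KL(g(\theta)\,\|\,\sigma(S))\le\eta$.

\section{The Impossibility Theorem}\label{sec:imp}

\subsection{Proof I: Stability under Contested Knowledge}

\begin{definition}[Contestation]\label{def:contest}
A \emph{box} consists of two types $\theta_i^0,\theta_i^1$ for each component.
The mixed difference of a function $F$ over the box is
\[
\Delta F=\sum_{a\in\{0,1\}^n}(-1)^{n-|a|}F(\theta_1^{a_1},\dots,\theta_n^{a_n}).
\]
Let $\Omega_g(\theta)=nG(\theta)-\sum_{i=1}^nv_i(g(\theta),\theta_i)$. For
optimal $g$ this is the obstruction $\Omega=(n-1)G-v_0(g)$ of \cite{K}.
Knowledge is \emph{contested} if $\Delta\Omega\ne0$ for some box.
\end{definition}

Call a path of types $(\theta_i^t)_{0\le t\le1}$ \emph{$(B,L)$-smooth} if, for
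every $r$, the function $t\mapsto v_i(r,\theta_i^t)$ has first derivative bounded
by $B$ and second derivative bounded by $L$. Segments in the softmax model are
$(B,0)$-smooth.

In a Groves mechanism, $h_i=G-u_i$ does not depend on $\theta_i$. A discrete form
of the usual envelope argument \cite{Hol} shows that this is stable.

\begin{lemma}[Approximate Groves Form]\label{lem:groves}
Let a mechanism be $\varepsilon$-truthful and $\eta$-optimal, and put
$\nu=\varepsilon+\eta$. Fix $\theta_{-i}$ and a $(B,L)$-smooth path. Let $g_t$ be
the response at $(\theta_i^t,\theta_{-i})$, and let $d(t)$ be
$\partial_tv_i(r,\theta_i^t)$ evaluated at $r=g_t$. Then
\[
|h_i(\theta_i^1,\theta_{-i})-h_i(\theta_i^0,\theta_{-i})|
\le2\sqrt{\bigl(|d(1)-d(0)|+L\bigr)\nu}+\nu .
\]
\end{lemma}

\begin{proof}
Regard $u_i$, $G$ and $h_i$ as functions of $t$. For $t<t'$ put
$D(r)=v_i(r,\theta_i^{t'})-v_i(r,\theta_i^t)$. Truthfulness and optimality, each
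applied at both types, give
\begin{align*}
D(g_t)-\varepsilon&\le u_i(t')-u_i(t)\le D(g_{t'})+\varepsilon,\\
D(g_t)-\eta&\le G(t')-G(t)\le D(g_{t'})+\eta .
\end{align*}
Subtracting and using Taylor's formula,
\[
|h_i(t')-h_i(t)|\le D(g_{t'})-D(g_t)+\nu
\le(t'-t)\bigl(d(t')-d(t)\bigr)+L(t'-t)^2+\nu .
\]
Sum over $J$ equal steps. The terms in $d$ telescope, so
$|h_i(1)-h_i(0)|\le a/J+J\nu$ with $a=|d(1)-d(0)|+L$. Take
$J=\lfloor\sqrt{a/\nu}\rfloor+1$, or let $J\to\infty$ if $\nu=0$.
\end{proof}

\begin{theorem}[Stable Impossibility]\label{thm:stable}
Suppose the two types of each component in a box are joined by a $(B,L)$-smooth
path. Every mechanism with Properties 1, 2 and 4 satisfies
\[
\frac{|\Delta\Omega_g|}{n2^n}\le
\delta+\sqrt{(2B+L)(\varepsilon+\eta)}+\frac{\varepsilon+\eta}2 .
\]
\end{theorem}

\begin{proof}
By definition $\Omega_g=\sum_ih_i-\sum_ip_i$, and
$|\Delta\sum_ip_i|\le2^nn\delta$. Pairing the corners along coordinate $i$ writes
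$\Delta h_i$ as a signed sum of $2^{n-1}$ differences. Bound each by
Lemma~\ref{lem:groves}, with $|d(1)-d(0)|\le2B$.
\end{proof}

Setting $\varepsilon=\delta=\eta=0$ recovers the theorem of \cite{K} for these
valuation families.

\subsection{Proof II: Softmax Knowledge Is Always Contested}

In the softmax model $\Omega=n\Phi(S)-\ip{S}{\sigma(S)}$. Since
$S\in[0,nB]^m$, Pinsker's inequality gives
$|\Omega_g-\Omega|\le nB\sqrt{\eta/2}$. Hence a mechanism of defect at most
$\rho$ satisfies, for every box,
\begin{equation}\label{eq:box}
\frac{|\Delta\Omega|}{n2^n}\le2\rho+(2\sqrt B+B)\sqrt\rho .
\end{equation}
The left side no longer depends on the mechanism.

\begin{theorem}[Impossibility for Every Wiring]\label{thm:wiring}
Choose tokens $y_1,\dots,y_n$, distinct or not. Restrict component $i$ to logit
vectors that vanish off $y_i$ and whose entry at $y_i$ ranges over an interval of
positive length. Then the defect of every mechanism is at least a positive
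constant depending only on these data.
\end{theorem}

\begin{proof}
By \eqref{eq:box} it suffices to find a box with $\Delta\Omega\neq0$. Regard
$\Omega$ as a function of the sum $s$. Let
$\partial=\partial_{y_1}\cdots\partial_{y_n}$ and $F=\partial\Phi$. Leibniz's rule
gives $\partial\ip{s}{\nabla\Phi}=\ip{s}{\nabla F}+nF$, so
$\partial\Omega=-\ip{s}{\nabla F}$.

Let $Y=\{y_1,\dots,y_n\}$. If all mixed differences vanish, then
$\partial\Omega=0$ on an open subset of the coordinate subspace $\R^Y$, and by
analyticity on all of it. So $F$ is constant on rays from the origin, and hence
constant on $\R^Y$. Put $x_y=e^{s_y}$ and $Z=\sum_{y\in Y}x_y+m-|Y|$. By
induction on the number of derivatives,
\[
Z^nF=(-1)^{n-1}(n-1)!\prod_ix_{y_i}+Z\cdot(\text{a polynomial in }x).
\]
Constancy of $F$ would make $Z$ divide a monomial. This is impossible, because
$Z$ has at least two terms.
\end{proof}

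\section{The Size of the Impossibility in Transformer Architectures}\label{sec:sharp}

Throughout this section we use the softmax model and write
\[
\mathcal E(N)=\exp\bigl(-\pi\sqrt{(\log N)/B}\bigr).
\]

\begin{theorem}[Sharp Impossibility Theorem]\label{thm:main}
There are constants $c=c(B)>0$ and $C=C(B,m)$ such that the following hold for
all $n,m\ge2$ and $\Lambda\in[0,\infty]$, with $N=3+\min\{n,\Lambda^2\}$.
\begin{enumerate}
\item[(i)] Every mechanism with $\Lambda$-participation has defect at least
$c\,\mathcal E(N)$.
\item[(ii)] There is a mechanism with $\Lambda$-participation,
$\varepsilon=\eta=0$ and $\delta\le C(\log N)^C\mathcal E(N)$. There is another
with $\Lambda$-participation, $\delta=\eta=0$ and
$\varepsilon\le C(\log N)^C\mathcal E(N)$.
\end{enumerate}
\end{theorem}

The rate has the following explanation. An account can cancel a frequency $\xi$
of $\Phi$ unless the characteristic function of the reports is smaller than about
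$N^{-1/2}$ there. With two tokens, that function can have a zero of order $k$ at
$\xi=\pi k/(2B)$, which hides a band of width about $N^{-1/(2k)}$. The spectrum of
$\Phi$ has size about $e^{-\pi\xi}$ on this band. The maximum over $k$ of
$e^{-\pi^2k/(2B)}N^{-1/(2k)}$ is $\mathcal E(N)$.

\subsection{Proof III: The Lower Bound}

In this subsection all constants depend only on $B$.

Split the vocabulary into sets $V_1,V_2$ of sizes $\lceil m/2\rceil$ and
$\lfloor m/2\rfloor$, and put $b=\log(|V_1|/|V_2|)\in[0,\log2]$. We use only
types equal to $(B+x_i)/2$ on $V_1$ and $(B-x_i)/2$ on $V_2$, where
$x_i\in[-B,B]$. Write
\[
s=b+\sum_ix_i,\qquad f(s)=\log(1+e^s).
\]
The softmax gives $V_1$ probability $f'(s)$. Let $q(x)$ be the probability that
the mechanism gives it. Then
\[
v_i=\frac{B-x_i}2+x_iq,\qquad
G=\sum_j\frac{B-x_j}2+\log\frac{|V_2|}m+f(s).
\]

\begin{lemma}[Localized Obstruction]\label{lem:local}
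Suppose a mechanism has $\Lambda$-participation and defect at most $\rho\le1$.
There are functions $H_i(x_{-i})$ such that, for all $x\in[-B,B]^n$,
\begin{align}
\Bigl|f(s)-\frac1n\sum_iH_i\Bigr|
&\le C\Bigl(\rho+\sqrt\rho\,e^{-|s|/2}+\frac{1+|s|}n\Bigr),\label{eq:approx}\\
\frac1n\sum_i|H_i|&\le C(1+\Lambda+|s|).\label{eq:size}
\end{align}
\end{lemma}

\begin{proof}
Put $U_i=x_iq-p_i$. The function $f(s)-U_i$ differs from $h_i$ by a function of
$x_{-i}$. Let $x'$ be $x$ with $x_i$ replaced by $0$, and let $H_i$ be the value
of $f(s)-U_i$ at $x'$.

For distributions $r,r'$ and a set $A$ of tokens, the variational formula for
$\KL$ gives
\[
r(A)\le\KL(r\|r')+\log\bigl(1+(e-1)r'(A)\bigr)\le\KL(r\|r')+2r'(A).
\]
If $s\le0$, take $A=V_1$ to see that $q(x)$ and $q(x')$ both lie in
$[0,\rho+2e^{B-|s|}]$. If $s>0$, the same holds for $1-q(x)$ and $1-q(x')$. Along
the segment from $x$ to $x'$ we therefore have
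$|d(1)-d(0)|\le B(\rho+2e^{B-|s|})$. Lemma~\ref{lem:groves} yields
\[
|f(s)-U_i(x)-H_i|\le C(\rho+\sqrt\rho\,e^{-|s|/2}).
\]
Since $\sum_iU_i=(s-b)q-\sum_ip_i$, averaging over $i$ gives \eqref{eq:approx}.

Participation gives $U_i\ge-\Lambda-B$, so $|U_i|\le U_i+2(\Lambda+B)$. Also
$\frac1n\sum_iU_i\le B+1$ and $0\le f(s)\le1+|s|$. These imply \eqref{eq:size}.
\end{proof}

We will test \eqref{eq:approx} against functions whose spectrum lies in a narrow
band. Fix a smooth $\phi_0\ge0$ supported in $[-1,1]$ with integral $1$. For
$0<\tau<\xi_0$ put $\phi(\xi)=\tau^{-1}\phi_0((\xi-\xi_0)/\tau)$. For an entire
function $M$ define
\[
\check M(s)=\int\phi(\xi)M(\xi)e^{\ii\xi s}\,d\xi,
\]
and let $\|M\|$ be the mean of $|M|$ on the complex circle $|\xi-\xi_0|=2\tau$.

\begin{lemma}[Test Functions]\label{lem:test}
We have $|\check M(s)|\le C\|M\|(1+\tau|s|)^{-3}$ and
\[
\int_\R f(s)\check M(s)\,ds
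=-\int\phi(\xi)M(\xi)\frac{\pi}{\xi\sinh\pi\xi}\,d\xi .
\]
\end{lemma}

\begin{proof}
By Cauchy's formula, $(\phi M)^{(j)}$ has $L^1$ norm at most $C\tau^{-j}\|M\|$
for $j\le3$. The decay bound follows from the case $j=0$ and three integrations
by parts. Next, $\check M$ is the second derivative of the Schwartz function
$-\int\xi^{-2}\phi Me^{\ii\xi s}d\xi$. Integrate by parts twice, and use the
characteristic function of the logistic law,
$\int f''(s)e^{\ii\xi s}ds=\pi\xi/\sinh\pi\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let the defect be at most $\rho$, where we may assume $\rho\le1$. In Steps 1--4
we assume $N\ge N_0$ for a large constant $N_0$. Asymptotic notation refers to
$N\to\infty$, and we note that $n\ge N-3$.

\emph{Step 1: a distribution of reports.} Put
\[
\beta=\frac{2B}{\pi^2},\quad
\lambda=\frac\pi2\sqrt{\frac{\log N}B},\quad
\tau=e^{-\lambda},\quad
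k=\lceil\beta(\lambda-\log\lambda+4)\rceil+5 .
\]
Then $\beta\lambda^2=\frac12\log N$ and $\tau^2=\mathcal E(N)$, and both $k$ and
$1/\tau$ are $N^{o(1)}$. Let $B'=B(1-1/k)$ and $\xi_0=\pi k/(2B')$. We have
$\pi\xi_0=k^2/(\beta(k-1))=\lambda-\log\lambda+O(1)$, so
\begin{equation}\label{eq:spec}
\frac{\pi}{\xi\sinh\pi\xi}\ge c\tau\qquad\text{on the support of }\phi .
\end{equation}
Let $X_1,\dots,X_n$ be independent, each equal to $B'/k$ times a sum of $k$
independent uniform signs, and let $X=\sum_iX_i$. The characteristic function of
$X_i$ is $\varphi(\xi)=\cos^k(B'\xi/k)$.

For complex $\xi$ with $|\xi-\xi_0|\le2\tau$, we use $k\ge\beta\lambda/2$ and
$4\pi^2<e^4$ to get
\[
|\cos(B'\xi/k)|=|\sin(B'(\xi-\xi_0)/k)|\le4B\tau/k\le e^{-(\lambda+\log\lambda-4)} .
\]
Moreover
$k(\lambda+\log\lambda-4)\ge\beta\lambda^2-\beta(\log\lambda-4)^2+5\lambda
\ge\beta\lambda^2+4\lambda$. Therefore
\begin{equation}\label{eq:flat}
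|\varphi(\xi)|\le\kappa:=N^{-1/2}\tau^4\qquad(|\xi-\xi_0|\le2\tau).
\end{equation}

\emph{Step 2: a random test function.} Define
\[
M(\xi)=\prod_{i=1}^n\bigl(1-\varphi(\xi)e^{-\ii\xi X_i}\bigr)
\quad\text{if }n\le\Lambda^2,\qquad M(\xi)=1\quad\text{if }n>\Lambda^2 .
\]
In the first case $M(\xi)e^{\ii\xi X}$ is the top term of the Hoeffding
decomposition \cite{Hoe} of $e^{\ii\xi X}$, and $n\kappa^2\le\tau^8$. On the disc
in \eqref{eq:flat},
\[
\E|1-\varphi e^{-\ii\xi X_i}|^2
=1-2\operatorname{Re}(\varphi^2)+|\varphi|^2\,\E|e^{-\ii\xi X_i}|^2\le1+C\kappa^2 .
\]
For real $\xi$ in that disc, $\E M=(1-\varphi^2)^n\ge\frac12$. So in both cases
$\E\|M\|^2\le C$, and $\E M\ge\frac12$ on the support of $\phi$.

For $t\in\R$ put $s=t+X$ and $I(t)=\E[\check M(s)f(s)]$. All expectations are
finite sums. Lemma~\ref{lem:test} and \eqref{eq:spec} give
\begin{equation}\label{eq:corr}
\Bigl|\int_\R I(t)\,dt\Bigr|\ge c\tau .
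\end{equation}

\emph{Step 3: large shifts are negligible.} Let $t_0=nB/(2k)$. By
Lemma~\ref{lem:test},
$|\check M(s)f(s)|\le C\|M\|\tau^{-1}(1+\tau|s|)^{-2}$. The integral of this over
$|t|>t_0$ is always at most $C\|M\|\tau^{-2}$. It is at most
$C\|M\|\tau^{-3}/t_0$ when $|X|\le t_0/2$. Since $X$ has variance at most
$nB^2/k$, the event $|X|>t_0/2$ has probability at most $16k/n$. By
Cauchy--Schwarz,
\begin{equation}\label{eq:tail}
\int_{|t|>t_0}|I(t)|\,dt\le C\bigl(\tau^{-3}k/n+\tau^{-2}\sqrt{k/n}\bigr)=o(\tau).
\end{equation}

\emph{Step 4: the remaining shifts are profiles.} For $|t|\le t_0$, the numbers
$x_i=X_i+(t-b)/n$ lie in $[-B,B]$, and $b+\sum_ix_i=s$. Evaluate the functions
$H_i$ of Lemma~\ref{lem:local} at this profile. Let $\E_i$ average over $X_i$
alone. As $H_i$ does not depend on $X_i$, we have
$\E[\check M(s)H_i]=\E[H_i\,\E_i\check M(s)]$.

If $n\le\Lambda^2$, then
$\check M(s)=\int\phi\,e^{\ii\xi t}\prod_j(e^{\ii\xi X_j}-\varphi)\,d\xi$, so
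$\E_i\check M(s)=0$. If $n>\Lambda^2$, then
$\E_i\check M(s)=\check\varphi(s-X_i)$, which has modulus at most
$C\kappa(1+\tau|s|)^{-3}$ by Lemma~\ref{lem:test} and \eqref{eq:flat}. In this
case $\Lambda\le\sqrt N$, and we apply \eqref{eq:size}. In both cases
\[
\Bigl|\E\Bigl[\check M(s)\,\frac1n\sum_iH_i\Bigr]\Bigr|
\le C\kappa\,\E\frac{\sqrt N+|s|}{(1+\tau|s|)^3}.
\]
Together with \eqref{eq:approx}, this gives for every $|t|\le t_0$
\[
|I(t)|\le C\,\E\,
\frac{\|M\|\bigl(\rho+\sqrt\rho\,e^{-|s|/2}+(1+|s|)/n\bigr)+\kappa(\sqrt N+|s|)}
{(1+\tau|s|)^3}.
\]
The integral of the right side over $t\in\R$ is at most
\[
C\bigl(\rho/\tau+\sqrt\rho+\tau^{-2}/n+\kappa\sqrt N\tau^{-2}\bigr)
=C(\rho/\tau+\sqrt\rho)+o(\tau).
\]
Comparing with \eqref{eq:corr} and \eqref{eq:tail}, we get
$\rho/\tau+\sqrt\rho\ge c\tau$. Hence $\rho\ge c'\tau^2=c'\mathcal E(N)$.

\emph{Step 5: $N<N_0$.} It suffices to bound $\rho$ below by a positive
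constant. If $n\ge N_0$, then $\Lambda<\sqrt{N_0}$, and the case already proved
applies with $\sqrt{N_0}$ in place of $\Lambda$.

Let $n<N_0$. On our types, $\Omega$ equals $nf(s)-(s-b)f'(s)$ plus an affine
function of $x$. The $n$th derivative of the former is $-(s-b)f^{(n+1)}(s)$,
which does not vanish identically on any interval. So the supremum of
$|\Delta\Omega|$ over boxes is positive. It depends on $m$ only through $b$ and
is lower semicontinuous in $b$. It therefore has a positive minimum over
$b\in[0,\log2]$ and $2\le n<N_0$. Now apply \eqref{eq:box}.
\end{proof}

\subsection{Proof IV: A Matching Mechanism}

We first show that no distribution of reports can hide much more of the spectrum
than the one used above.

\begin{lemma}[Small Values of Characteristic Functions]\label{lem:sub}
Let $X$ take values in a closed interval $J$ of length $A\ge1$ that contains $0$.
Let $F(t)=\E e^{\ii tX}$ and $0<\kappa<1$. With an absolute constant $C_0$,
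\[
\bigl|\{t\in[0,1]:|F(t)|\le\kappa\}\bigr|
\le C_0\bigl(A+\log(1/\kappa)\bigr)^3\kappa^{\pi/(A+\pi)} .
\]
\end{lemma}

\begin{proof}
Put $d=\lfloor A/\pi\rfloor+1$ and $\alpha=\frac14(1+A)^{-d}$. Since
$1/d\ge\pi/(A+\pi)$, it suffices to prove the bound with $\kappa^{1/d}$.

Let $P_1,P_2$ be the polynomials with leading coefficient $\pm1$ whose roots are
simple and are the zeros in $J$ of $\cos$ and $\sin$, respectively. Choose the
signs so that $P_1\cos\ge0$ and $P_2\sin\ge0$ on $J$. Each has degree at most
$d$, and the absolute values of its coefficients sum to at most $(1+A)^d$.

At any $u\in J$, one of $\cos$ and $\sin$ has modulus at least $1/\sqrt2$. Its
zeros are at distance at least $\pi/4$ from $u$, and at most one is closer than
$\pi/2$. Hence
\[
P_1(u)\cos u+P_2(u)\sin u\ge\frac{\pi}{4\sqrt2}>\frac12 .
\]
Put $u=tX\in J$ and take expectations. As
$|\E[(tX)^je^{\ii tX}]|\le|F^{(j)}(t)|$, we obtain
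\begin{equation}\label{eq:deriv}
\max_{0\le j\le d}|F^{(j)}(t)|\ge\alpha\qquad(0\le t\le1).
\end{equation}

If $\kappa>\alpha/4$, then $\kappa^{1/d}\ge1/(16(1+A))$ and the lemma is trivial.
Otherwise let $P$ be the Taylor polynomial of $F$ at $0$ of order
$D=d+\lceil e^2A+2\log(1/\kappa)\rceil$. On $[0,1]$, for $j\le d$,
\[
|F^{(j)}-P^{(j)}|\le\frac{A^{D+1}}{(D+1-j)!}\le A^de^{-(D-d)}\le A^d\kappa^2\le\kappa .
\]
Suppose $|F(t)|\le\kappa$. Then $|P(t)|\le2\kappa$, and \eqref{eq:deriv} gives
$|P^{(j)}(t)|\ge\alpha/2$ for some $1\le j\le d$. Let $\varrho$ be the distance
from $t$ to the nearest complex root of $P$. If $\varrho>0$, differentiating the
factorization of $P$ gives $|P^{(j)}(t)|\le(D/\varrho)^j|P(t)|$. Thus
\[
\varrho\le D(4\kappa/\alpha)^{1/d}\le16D(1+A)\kappa^{1/d}.
\]
There are at most $D$ roots, so the set has measure at most
$32D^2(1+A)\kappa^{1/d}$.
\end{proof}

From now on constants may depend on $B$ and $m$. For $\vartheta\in[0,B]^m$ and
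$s\in\R^m$ define
\begin{equation}\label{eq:charge}
Q_\vartheta(s)=\Phi(s-\vartheta)-\Phi(s)+\ip{\vartheta}{\sigma(s)}
=\int_0^1\ip{\vartheta}{\sigma(s)-\sigma(s-t\vartheta)}\,dt .
\end{equation}
Then $0\le Q_\vartheta\le B$, and $Q_{\theta_i}(S)$ is the payment of \cite{HK}.
We use mechanisms of the form
\begin{equation}\label{eq:mech}
g(\theta)=\sigma(S),\qquad p_i(\theta)=Q_{\theta_i}(S)-R_i(\theta_{-i}).
\end{equation}
They are optimal by \eqref{eq:gibbs}. A report that changes the sum to $S'$ earns
\[
\Phi(S')+\ip{S-S'}{\sigma(S')}-\Phi(S-\theta_i)+R_i .
\]
By convexity of $\Phi$ this is largest at $S'=S$, so they are truthful. Since
$\Phi$ is increasing in each coordinate, $u_i\ge R_i$.

For a probability measure $\mu$ on $[0,B]^m$, put
$Q_\mu=\int Q_\vartheta\,d\mu(\vartheta)$ and
\[
\mathsf T_\mu F(s)=\int F(s-\vartheta)\,d\mu(\vartheta),\qquad
\mathsf T_\mu^*F(s)=\int F(s+\vartheta)\,d\mu(\vartheta).
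\]
Let $\mu_i$ be the empirical measure of $\theta_{-i}$. Our rebate applies $K$
rounds of Guo's iteration \cite{Guo} to the average charge:
\begin{equation}\label{eq:rebate}
R_i=\Bigl(\mathsf T^*_{\mu_i}\sum_{j=0}^{K-1}
(I-\mathsf T_{\mu_i}\mathsf T^*_{\mu_i})^j\,Q_{\mu_i}\Bigr)(S-\theta_i).
\end{equation}
It depends only on $\theta_{-i}$.

\begin{lemma}[Accuracy and Size of the Rebates]\label{lem:rebate}
Let $K\le n$ be sufficiently large, and put $\ell=\log K$. At every profile,
\[
|R_i|\le C\sqrt K\,\ell^m,\qquad
\Bigl|\frac1n\sum_ip_i\Bigr|\le C\ell^C\mathcal E(K).
\]
\end{lemma}

\begin{proof}
Fix a profile and let $\mu$ be its empirical measure. Then
$\frac1n\sum_ip_i=Q_\mu(S)-\frac1n\sum_iR_i$.

\emph{Step 1: a spectral formula.} By \eqref{eq:charge} and \eqref{eq:rebate},
$Q_\mu(S)$ and $R_i$ are integrals of values $\sigma_y(S+v)$, with
$\|v\|_\infty\le2BK$, against signed measures of total variation at most $C2^K$.
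Put
\[
\tilde S_z=\max\{S_z-\max_yS_y,\,-(4B+2)K\}.
\]
Subtracting the maximum does not change the softmax. After that, for such $v$,
the truncation raises each exponential weight by at most $e^{-(2B+2)K}$, while
the total weight is at least $e^{-2BK}$. So
$|\sigma_y(S+v)-\sigma_y(\tilde S+v)|\le me^{-2K}$. Replacing $S$ by $\tilde S$
therefore changes $Q_\mu(S)$ and $R_i$ by $O(e^{-K})$.

Fix a token $y$ and put $\gamma=1/(2mK)$. Let $\xi$ range over the hyperplane
$\sum_z\xi_z=0$, with Lebesgue measure in the coordinates $(\xi_z)_{z\ne y}$. Set
$\zeta_z=\gamma+\ii\xi_z$ for $z\ne y$, and $\zeta_y=-\sum_{z\ne y}\zeta_z$.
Then $\|\operatorname{Re}\zeta\|_1\le1/K$. Writing
$1/a=\int_0^\infty e^{-au}du$ gives Dirichlet's integral
\[
\int_{\R^{m-1}}\frac{\exp(\sum_{z\ne y}\zeta_zx_z)}{1+\sum_{z\ne y}e^{x_z}}\,dx
=\Gamma(1+\zeta_y)\prod_{z\ne y}\Gamma(\zeta_z).
\]
Fourier inversion in the variables $x_z=s_z-s_y$ yields, with a bilinear pairing,
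\[
\sigma_y(\tilde S+v)=\int e^{-\ip{\zeta}{v}}\omega_y(\xi)\,d\xi,\qquad
\omega_y=\frac{e^{-\ip{\zeta}{\tilde S}}}{(2\pi)^{m-1}}\,
\Gamma(1+\zeta_y)\prod_{z\ne y}\Gamma(\zeta_z).
\]
Here $|e^{-\ip{\zeta}{\tilde S}}|\le e^{4B+2}$. Stirling's formula and
$\Gamma(\zeta_z)=\Gamma(1+\zeta_z)/\zeta_z$ give
\begin{equation}\label{eq:omega}
|\omega_y(\xi)|\le C(1+\|\xi\|_1)^{2m}e^{-\pi\|\xi\|_1/2}\psi(\xi),\qquad
\psi(\xi)=\prod_{z\ne y}\frac1{\gamma+|\xi_z|}.
\end{equation}
For every $T>0$,
\begin{equation}\label{eq:psi}
\int_{\|\xi\|_1\le T}\psi\le\bigl(2\log(1+T/\gamma)\bigr)^{m-1}\le C\ell^m(1+T)^m .
\end{equation}
Hence $\int|\omega_y|\le C\ell^m$, which also justifies the inversion.

\emph{Step 2: the multipliers.} The operators $\mathsf T_\mu$ and
$\mathsf T^*_\mu$ multiply $e^{-\ip{\zeta}{v}}$ by
$a_\mu=\int e^{\ip{\zeta}{\vartheta}}d\mu$ and
$a^*_\mu=\int e^{-\ip{\zeta}{\vartheta}}d\mu$. Put
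\[
b_\mu=\int\vartheta_y\int_0^1(1-e^{t\ip{\zeta}{\vartheta}})\,dt\,d\mu,\qquad
\Psi(a,a^*)=a^*\sum_{j<K}(1-aa^*)^j .
\]
Up to errors $O(e^{-K})$,
\begin{equation}\label{eq:symbols}
Q_\mu(S)=\sum_y\int b_\mu\,\omega_y\,d\xi,\qquad
R_i=\sum_y\int e^{\ip{\zeta}{\theta_i}}\Psi(a_{\mu_i},a^*_{\mu_i})\,b_{\mu_i}\,\omega_y\,d\xi .
\end{equation}
Let $\hat\mu(\xi)=\int e^{\ii\ip{\xi}{\vartheta}}d\mu$ and
$\chi=\min\{1,1/(K|\hat\mu|^2)\}$. The measure $\mu_i-\mu$ has total variation at
most $2/n\le2/K$. So, uniformly in $\xi$, we have $b_\mu=O(1)$ and
$b_{\mu_i}=b_\mu+O(1/K)$. Also, both $(a_\mu,a^*_\mu)$ and
$(a_{\mu_i},a^*_{\mu_i})$ lie in a ball of radius $C/K$ about
$(\hat\mu,\overline{\hat\mu})$.

On this ball $|1-aa^*|\le1-|\hat\mu|^2+C/K$, so
$|1-aa^*|^j\le Ce^{-j|\hat\mu|^2}$ for $j\le K$. Estimating term by term,
\[
|\Psi|\le C\bigl(|\hat\mu|+\tfrac1K\bigr)K\chi\le C\sqrt K,\qquad
|\nabla\Psi|\le C\sum_{j<K}(1+j|\hat\mu|^2)e^{-j|\hat\mu|^2}\le CK\chi .
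\]
The first bound and \eqref{eq:symbols} prove the claim about $|R_i|$. The two
bounds together give
\[
\frac1n\sum_ie^{\ip{\zeta}{\theta_i}}\Psi(a_{\mu_i},a^*_{\mu_i})b_{\mu_i}
=a_\mu\Psi(a_\mu,a^*_\mu)\,b_\mu+O(\chi+K^{-1/2}).
\]
Since $a\Psi=1-(1-aa^*)^K=1+O(\chi)$, we conclude that
\begin{equation}\label{eq:resid}
\Bigl|\frac1n\sum_ip_i\Bigr|\le C\sum_y\int\chi\,|\omega_y|\,d\xi+C\ell^mK^{-1/2}.
\end{equation}

\emph{Step 3: the frequencies that are not cancelled.} Put
$\kappa=(K\mathcal E(K))^{-1/2}<1$ and $Z=\{\xi:|\hat\mu(\xi)|\le\kappa\}$. Off
$Z$ we have $\chi\le\mathcal E(K)$. Also $K^{-1/2}\le\mathcal E(K)$. By
\eqref{eq:resid}, it remains to show that
$\int_Z|\omega_y|\le C\ell^C\mathcal E(K)$.

For $j\ge1$ let $Z_j=Z\cap\{j-1\le B\|\xi\|_1\le j\}$. For $0<t\le1$ we have
$t^{m-1}\psi(t\xi)\le\psi(\xi)$. Substitute $\xi\mapsto t\xi$ and average over
$t\in[j/(j+1),1]$. This gives
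\[
\int_{Z_j}\psi\le(j+1)\int_{B\|\xi\|_1\le j+1}
\psi(\xi)\,\bigl|\{t\in[0,1]:|\hat\mu(t\xi)|\le\kappa\}\bigr|\,d\xi .
\]
As $\vartheta$ ranges over $[0,B]^m$, the number $\ip{\xi}{\vartheta}$ ranges
over an interval of length $B\|\xi\|_1$ that contains $0$. Apply
Lemma~\ref{lem:sub} with $A=j+1$, and then \eqref{eq:psi}. The last display is at
most $C(j\ell)^C\kappa^{\pi/(j+5)}$. By \eqref{eq:omega},
\[
\int_Z|\omega_y|\le C\ell^C\sum_{j\ge1}j^C
\exp\Bigl(-\frac{\pi(j+5)}{2B}-\frac{\pi\log(1/\kappa)}{j+5}\Bigr).
\]
We have $2\log(1/\kappa)=\ell-\pi\sqrt{\ell/B}$. The arithmetic--geometric mean
inequality gives
\[
\frac{\pi(j+5)}{2B}+\frac{\pi\log(1/\kappa)}{j+5}
\ge\pi\sqrt{\frac{2\log(1/\kappa)}B}\ge\pi\sqrt{\frac\ell B}-\frac{\pi^2}B .
\]
So the terms with $j\le\ell$ contribute at most $C\ell^C\mathcal E(K)$. The
others contribute at most $C\ell^Ce^{-\pi\ell/(2B)}\le C\ell^C\mathcal E(K)$.
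\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For large $N$, use \eqref{eq:mech} and \eqref{eq:rebate} with
$K=\lfloor N/(\log N)^{2m+2}\rfloor\le n$. Then
$\sqrt{\log K}=\sqrt{\log N}-o(1)$, so $\mathcal E(K)\le C\mathcal E(N)$.
Lemma~\ref{lem:rebate} gives $\delta\le C(\log N)^C\mathcal E(N)$. It also gives
$u_i\ge-C\sqrt N/\log N\ge-\Lambda/2$, because $\Lambda\ge\sqrt{N-3}$. This is
the first mechanism.

For the second, replace $p_i$ by $p_i-\frac1n\sum_jp_j$. The account now balances
exactly, and each entry has moved by at most $\delta\le\Lambda/2$. So the
mechanism is $2\delta$-truthful and has $\Lambda$-participation.

For bounded $N$, take $R_i=0$. Then $u_i\ge0$ and $0\le p_i\le B$, and
subtracting the average payment only raises utilities. Both mechanisms have
defect at most $2B$, which is within the claimed bound once $C$ is large enough.
\end{proof}

\section{Discussion and Speculations}\label{sec:disc}

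\subsection{The Log-Sum-Exp Gap}

The transformer theorem of \cite{K} concerns the gap
$\Gamma_0=\sum_i\mathrm{LSE}(\theta_i)-\mathrm{LSE}(S)$, where
$\mathrm{LSE}=\Phi+\log m$. This gap is closely related to one truthful account.
Charge each component the expected log loss of the other channels under
$\sigma(S)$, less the entropy $H$ of $\sigma(S)$:
\[
p_i=\sum_{j\ne i}\mathrm{LSE}(\theta_j)+\ip{\theta_i}{\sigma(S)}-\mathrm{LSE}(S).
\]
This has the form \eqref{eq:mech}, and $\sum_ip_i=(n-1)\Gamma_0-H$.
Theorem~\ref{thm:main} measures the imbalance that remains after optimizing over
all accounts.

\subsection{Escaping Impossibility}

Giving the components disjoint tokens does not remove the obstruction while they
share a softmax (Theorem~\ref{thm:wiring}). Adding components does not remove it
while their losses stay bounded (Theorem~\ref{thm:main}(i)). To reach a small
defect $\rho$, both $n$ and $\Lambda^2$ must be at least
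$\exp\bigl((B/\pi^2-o(1))\log^2(1/\rho)\bigr)$. For a fixed vocabulary, the same
leading exponent suffices.

\subsection{Open Questions}

Our bounds differ by a power of $\log N$. The upper bound deteriorates with the
vocabulary, so the defect may be larger when $m$ grows with $n$. We have shown
that conservation or truthfulness can carry the whole violation, and make no such
claim for optimality. Finally, the bounds are worst-case over logit profiles.
Whether trained networks produce the difficult profiles is an empirical question.

\section{Summary}\label{sec:sum}

The impossibility theorem of \cite{K} is stable under approximation. For softmax
aggregation it needs neither a contestation hypothesis nor a stipulated account.
For a fixed vocabulary, the least possible violation is
$\exp(-\pi\sqrt{(\log N)/B})$ up to a power of $\log N$, where
$N=3+\min\{n,\Lambda^2\}$. It vanishes only if both the number of components and
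the loss that each may suffer tend to infinity.

\end{document}
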